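# Depth of Minimizers of the Penalized Frame Potential in Spherical Dirichlet Cells

Claude

*Autonomous unpublished manuscript*

## Abstract

The Penalized Frame Potential selects $m$ cluster prototypes for data on the unit sphere of $\mathbb{R}^d$. Springer proved that, for $m>d$ and a regularization parameter $\alpha>0$, its local minimizers avoid the boundaries of the Dirichlet cells of the data. We determine how far from these boundaries the global minimizers must lie, for $m\ge d\ge2$.

Distances are normalized so that each data point has depth $1$ in its own cell. Let $\gamma(d,m,\alpha)$ be the infimum of the depth over all data sets and all vectors of all global minimizers. Up to factors depending only on $d$,

$$\gamma(d,m,\alpha)\;\asymp\;\begin{cases}1, & d\mid m,\\ \min\{1,\ 1/m+\alpha m^2\}, & d\nmid m.\end{cases}$$

In the divisible case the depth is at least $c/d$ with an absolute constant $c>0$, and this order in $d$ is optimal among bounds independent of $m$ and $\alpha$. For $\alpha\ge4\sqrt d/m^2$ we find $\gamma$ in every dimension within a factor of $12$. The bound $\gamma\ge1/m$ always holds, and it is exact in the limit $\alpha\to0$ for $d=2$ and odd $m$. A local version of this bound contains Springer's theorem.

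# Chapter 1. Introduction

Short time series, such as those from gene expression experiments, are often compared by their correlation. After centering and scaling they become points $Y=\{y_1,\dots,y_N\}$ on the sphere $\mathcal S^{d-1}\subset\mathbb R^d$. Building on a proposal of Benedetto, Czaja and Ehler ([Bene 10]), Springer, Ickstadt and Stöckler ([Spri 11]) choose prototypes $\Theta=\{\theta_1,\dots,\theta_m\}\subset\mathcal S^{d-1}$ for such data by minimizing

$$\mathrm F_\alpha(\Theta,Y)=\frac d{m^2}\,\mathrm{TFP}(\Theta)+\alpha\Big(m+1-\sum_{\ell=1}^m\max_{1\le j\le N}\langle y_j,\theta_\ell\rangle\Big).\tag{1.1}$$

Here $\mathrm{TFP}(\Theta)=\sum_{i,\ell}\langle\theta_i,\theta_\ell\rangle^2$ is the Total Frame Potential of Benedetto and Fickus ([Bene 03]). For $m\ge d$ it is minimized by the finite unit norm tight frames (FUNTFs).

The main structural result on (1.1) is Theorem 4.8 of Springer's thesis ([Spri 13]). For $\alpha>0$ and $m>d$, no vector of a local minimizer lies on the boundary of a Dirichlet cell

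$$D_j=\{v\in\mathcal S^{d-1}:\langle y_j,v\rangle=\max_i\langle y_i,v\rangle\}.$$

Each prototype therefore has a unique nearest data point. The theorem gives no distance to the boundary, so it does not say whether this assignment survives an error of a given size, or what happens as $\alpha\to0$ or $m\to\infty$.

Our central result (Theorem 2.2) provides this distance for global minimizers, with matching examples. In each fixed dimension it gives the order of the worst case for all $m$ and $\alpha$. A margin that is uniform in both parameters exists along the multiples of $d$, and along no other residue class modulo $d$.

We know of no earlier quantitative form of Springer's theorem. The closest analogue is due to Telgarsky and Vattani ([Telg 10]), who showed that $k$-means partitions which are stable under moving one point are separated from the Voronoi boundaries. Section 3.1 uses the same exchange idea, but the resulting bound vanishes as $\alpha\to0$. Arithmetic conditions are also familiar in frame theory. Coprimality of $m$ and $d$ appears in the work of Dykema and Strawn ([Dyke 06]) on the manifold structure of FUNTFs and in that of Casazza, Fickus and Mixon ([Casa 12]) on gradient descent. Paatur ([Paat 26]) recently found a divisibility gap for the Gaussian width of FUNTFs, caused by the integrality of cluster sizes. Integrality drives our result too, although the quantity is different and we must treat frames far from a repeated orthonormal basis.

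Chapter 2 states the theorem and collects extremal conditions. Chapter 3 proves the lower bounds that hold for every $m$, including the local statement. Chapter 4, the main part, treats the case $d\mid m$. Chapter 5 constructs the examples, and Chapter 6 lists what remains open.

# Chapter 2. Depth and Extremal Conditions

Throughout, $m\ge d\ge2$, $\alpha>0$, and $Y$ consists of $N\ge2$ distinct unit vectors. We identify $\Theta$ with $T=[\theta_1,\dots,\theta_m]\in\mathbb R^{d\times m}$ and write $S=TT^*$. For matrices, $\langle\cdot,\cdot\rangle$ is the trace inner product, and $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_p$ are the spectral, Frobenius and Schatten norms. We put

$$k=\frac md,\qquad\beta=\frac{\alpha m^2}{4d},\qquad\omega=\min\Big\{\sqrt d,\ \Big(\frac m\beta\Big)^{1/3}\Big\},\qquad\tau=\min\Big\{1,\frac1\omega\Big\}.$$

Thus $\mathrm{TFP}(\Theta)=\|S\|_F^2=\|S-kI\|_F^2+m^2/d$, and $\Theta$ is a FUNTF exactly if $S=kI$.

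## 2.1 Statement of the Main Theorem

**Definition 2.1.** *The depth of $\theta\in D_s$ is*

$$\operatorname{dep}(\theta)=\min_{j\ne s}\frac{2\langle\theta,y_s-y_j\rangle}{\|y_s-y_j\|^2}.$$

*We denote by $\gamma=\gamma(d,m,\alpha)$ the infimum of $\operatorname{dep}(\theta_\ell)$ over all data sets $Y$, all global minimizers $\Theta$ of $\mathrm F_\alpha(\cdot,Y)$ and all $\ell$.*

The quotient compares the distances of $\theta$ and $y_s$ from the bisector $(y_s-y_j)^\perp$. The depth is $0$ exactly on the cell boundaries and is $1$ at the data points.

**Theorem 2.2.** *Let $m\ge d\ge2$ and $\alpha>0$.*

*(i) In all cases,*
$$\max\Big\{\frac1m,\ \frac{\sqrt d}{4m},\ \frac{\min\{\beta,\tau\}}4\Big\}\;\le\;\gamma\;\le\;\min\{1,3\tau\}.$$

*(ii) If $d\mid m$, then*
$$\gamma\ge\frac1{20000\,d}.$$
*For each $d\ge3$, the infimum of $\gamma$ over $\alpha>0$ and the multiples $m$ of $d$ is at most $1/d$.*

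*(iii) If $d\nmid m$, then $\gamma\le d/m+2d\beta$. If moreover $d=2$, then $\gamma\le1/m+\beta$.*

The lower bounds are proved in Chapters 3 and 4, and the upper bounds in Chapter 5. The remaining claims of the abstract about $\gamma$ follow directly.

**Corollary 2.3.** *(a) If $\alpha\ge4\sqrt d/m^2$, then $\tau/4\le\gamma\le3\tau$.*

*(b) If $d\nmid m$, then*
$$\frac1{8\sqrt d}\min\Big\{1,\frac1m+\beta\Big\}\le\gamma\le2d\min\Big\{1,\frac1m+\beta\Big\}.$$

*(c) For odd $m\ge3$, $\lim_{\alpha\to0}\gamma(2,m,\alpha)=1/m$.*

*Proof.* In (a) we have $\beta\ge d^{-1/2}\ge m^{-1/2}$, hence $\beta\ge(\beta/m)^{1/3}$ and $\beta\ge\tau$. For the lower bound in (b), average the first and third bounds in (i) and use $\tau\ge d^{-1/2}$. The rest is immediate from (i) and (iii). □

## 2.2 The Problem with Fixed Data

For $Z=[z_1,\dots,z_m]\in\mathbb R^{d\times m}$ define on $(\mathcal S^{d-1})^m$

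$$E_Z(T)=\frac1{4\beta}\|TT^*\|_F^2-\langle Z,T\rangle.$$

Then $\alpha^{-1}\mathrm F_\alpha(T,Y)=m+1+\min_{Z\in Y^m}E_Z(T)$.

By symmetry it suffices to bound the depth of $\theta_1$. Given $T$, choose a nearest data point $y_{s(\ell)}$ for each $\theta_\ell$, fix $j\ne s(1)$, and put

$$Z=[y_{s(1)},\dots,y_{s(m)}],\qquad w=y_j-y_{s(1)},\qquad g=-\langle w,\theta_1\rangle\ge0.\tag{2.1}$$

We seek lower bounds for $2g/\|w\|^2$. Both $Z$ and the matrix with $y_j$ in place of its first column belong to $Y^m$. Hence

$$E_Z(T')-E_Z(T)\ge\max\{0,\langle w,\theta_1'\rangle\}\qquad\text{whenever }\mathrm F_\alpha(T',Y)\ge\mathrm F_\alpha(T,Y).\tag{2.2}$$

In particular, a global minimizer of $\mathrm F_\alpha$ is a global minimizer of its own $E_Z$.

The tangent space at $T$ is $\mathcal T=\{V=[v_1,\dots,v_m]:v_\ell\perp\theta_\ell\}$. For a symmetric $d\times d$ matrix $B$ let

$$r_B(\theta)=B\theta-\langle B\theta,\theta\rangle\theta,\qquad\mathcal RB=[r_B(\theta_1),\dots,r_B(\theta_m)]\in\mathcal T.$$

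The adjoint is $\mathcal R^*V=\frac12(VT^*+TV^*)$, half the derivative of $S$ in the direction $V$.

**Lemma 2.4.** *Let $\|z_\ell\|\le1$ for all $\ell$, and let $T$ be a global minimizer of $E_Z$. Put $A=\beta^{-1}(S-\lambda_{\min}(S)I)$ and $L=\|A\|$. There are real numbers $\mu_\ell$ with*

$$(A-\mu_\ell I)\theta_\ell=z_\ell,\qquad-1\le\mu_\ell\le\min\{L+1,1/\beta\}.\tag{2.3}$$

*For all $T'\in(\mathcal S^{d-1})^m$, with $\Delta_\ell=\theta_\ell'-\theta_\ell$ and $S'=T'T'^*$,*

$$E_Z(T')-E_Z(T)=\frac12\sum_\ell\langle(A-\mu_\ell I)\Delta_\ell,\Delta_\ell\rangle+\frac1{4\beta}\|S'-S\|_F^2.\tag{2.4}$$

*Furthermore,*

$$L\le1/\beta+\omega,\qquad\|S-kI\|\le1+\beta\sqrt d.\tag{2.5}$$

*Proof.* The equation in (2.3) is the Lagrange condition. It gives $\mu_\ell=\langle A\theta_\ell,\theta_\ell\rangle-\langle z_\ell,\theta_\ell\rangle\in[-1,L+1]$. Since all columns are unit vectors,

$$\frac1\beta\langle S,S'-S\rangle=\sum_\ell\big\langle A-\mu_\ell I,\ \theta_\ell'\theta_\ell'^*-\theta_\ell\theta_\ell^*\big\rangle=\sum_\ell\Big(2\langle z_\ell,\Delta_\ell\rangle+\langle(A-\mu_\ell I)\Delta_\ell,\Delta_\ell\rangle\Big).$$

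Expanding $\|S'\|_F^2$ now yields (2.4). If only column $\ell$ changes, then $\|S'-S\|_F^2=2(1-\langle\theta_\ell,\theta_\ell'\rangle^2)\le2\|\Delta_\ell\|^2$, so

$$0\le E_Z(T')-E_Z(T)\le\tfrac12\big\langle\big(A+(1/\beta-\mu_\ell)I\big)\Delta_\ell,\Delta_\ell\big\rangle.\tag{2.6}$$

As in the trust region problem ([More 83]), take $\Delta_\ell=-2\langle\theta_\ell,u\rangle u$ for unit vectors $u\not\perp\theta_\ell$. These $u$ are dense in the sphere, so the matrix in (2.6) is positive semidefinite. As $A$ is singular, $\mu_\ell\le1/\beta$.

Suppose that $L_0=L-1/\beta>0$, and let $u$ be a unit vector with $Au=Lu$. From $(L-\mu_\ell)\langle\theta_\ell,u\rangle=\langle z_\ell,u\rangle$ we get $L_0|\langle\theta_\ell,u\rangle|\le1$. Squaring and summing gives $L_0^2\|S\|\le m$. Since $\|S\|\ge\max\{k,\beta L_0\}$, we obtain $L_0\le\omega$. Finally, $k$ lies between the extreme eigenvalues of $S$, so $\|S-kI\|\le\beta L\le1+\beta\sqrt d$. □

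By (2.4), a smooth curve $T(x)$ in $(\mathcal S^{d-1})^m$ starting at $T$ with velocity $V$ satisfies

$$E_Z(T(x))=E_Z(T)+\frac{x^2}2Q(V)+o(x^2),\qquad Q(V)=\sum_\ell\langle(A-\mu_\ell I)v_\ell,v_\ell\rangle+\frac2\beta\|\mathcal R^*V\|_F^2.\tag{2.7}$$

In particular, $Q\ge0$ on $\mathcal T$.

# Chapter 3. Lower Bounds for Arbitrary Redundancy

The lower bounds in Theorem 2.2 (i) come from two kinds of competitors. The first changes one prototype, and the second rotates the whole family.

## 3.1 Exchange of a Single Prototype

**Proposition 3.1.** *We have $\gamma\ge(1+2/\beta+\omega)^{-1}\ge\frac14\min\{\beta,\tau\}$.*

*Proof.* Let $T$ be a global minimizer of $\mathrm F_\alpha$, use (2.1), and set $\kappa=L+1+1/\beta$. By (2.2), (2.3) and (2.6), every unit vector $\theta'$ satisfies

$$\langle w,\theta'\rangle\le\frac\kappa2\|\theta'-\theta_1\|^2=\kappa(1-\langle\theta_1,\theta'\rangle).$$

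Thus $\|w+\kappa\theta_1\|\le\kappa$, which means $\|w\|^2\le2\kappa g$. By (2.5), $\kappa\le1+2/\beta+\omega\le2/\beta+2/\tau$. □

For the parameters $d=4$, $m=40$, $\alpha=2$ used in Section 6.1 of [Spri 13], all vectors of a global minimizer therefore have depth above $0.62$, whatever the data.

## 3.2 Rotations and Local Minimizers

For $0<\rho\le\pi$, call $T$ a *$\rho$-minimizer* if it minimizes $\mathrm F_\alpha$ among all $T'$ with $\angle(\theta_\ell,\theta_\ell')\le\rho$ for every $\ell$. Each local minimizer is a $\rho$-minimizer for some $\rho$, so the next result contains Theorem 4.8 of [Spri 13].

**Theorem 3.2.** *Let $T$ be a $\rho$-minimizer, $\theta_\ell\in D_s$ and $j\ne s$. The angular distance $\varphi$ of $\theta_\ell$ from $(y_s-y_j)^\perp$ satisfies*

$$\varphi\ge\min\Big\{\frac\rho2,\ \arcsin\frac{\|y_s-y_j\|}{2m}\Big\}.$$

*Proof.* Take $\ell=1$ and use (2.1) with $s(1)=s$. Write $w=\|w\|(-\sin\varphi\,\theta_1+\cos\varphi\,v)$ with a unit vector $v\perp\theta_1$. Let $P$ be the orthogonal projection onto $\operatorname{span}\{\theta_1,v\}$. Let $U_t$ rotate this plane so that $U_t\theta_1=\cos t\,\theta_1+\sin t\,v$, fixing its orthogonal complement.

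The map $U_t$ preserves TFP and moves each unit vector by an angle of at most $|t|$. With $\sigma=\langle Z,PT\rangle\le m$ and some $b\in\mathbb R$,

$$E_Z(U_tT)-E_Z(T)=\sigma(1-\cos t)+b\sin t.$$

By (2.2) this is nonnegative near $t=0$, so $b=0$. Using (2.2) again,

$$\|w\|\sin(t-\varphi)\le\sigma(1-\cos t),\qquad|t|\le\rho.$$

Small $t>0$ excludes $\varphi=0$. If $2\varphi\le\rho$, the choice $t=2\varphi$ gives

$$\|w\|\le2\sigma\sin\varphi.\tag{3.1}$$

The claim follows from $\sigma\le m$. □

**Corollary 3.3.** *We have $\gamma\ge\max\{1/m,\ \sqrt d/(4m)\}$.*

*Proof.* For a global minimizer we may take $\rho=\pi$, so (3.1) holds. Since $g=\|w\|\sin\varphi$, it reads $2g/\|w\|^2\ge1/\sigma\ge1/m$.

If $\beta\le d^{-1/2}$, then (2.5) gives $\|S\|\le k+2\le3k$. Hence

$$\sigma\le\|Z\|_F\|PT\|_F\le\sqrt{2m\|S\|}\le\sqrt6\,m/\sqrt d.$$

If $\beta>d^{-1/2}$, Proposition 3.1 gives $\gamma\ge1/(4\sqrt d)\ge\sqrt d/(4m)$. □

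**Remark 3.4.** The radius $\rho$ cannot be omitted from Theorem 3.2. Take distinct unit vectors $Z=[y_1,\dots,y_m]$ such that $y_1$ is not an eigenvector of $ZZ^*$. As $\alpha\to\infty$, the minimizers $T$ of $E_Z$ tend to $Z$, and (2.3) forces $\theta_1\ne y_1$ for large $\alpha$. Fix a sufficiently large $\alpha$ and add a data point on the side of $\theta_1$ opposite to $y_1$, slightly farther from $\theta_1$ than $y_1$ is. Each $y_\ell$ is still the unique nearest data point of $\theta_\ell$, so $T$ is a local minimizer of $\mathrm F_\alpha$. However, $\operatorname{dep}(\theta_1)$ can be made arbitrarily small. △

# Chapter 4. The Case of Integer Redundancy

Moving one prototype changes $S$, which is expensive for small $\alpha$. Rotating all prototypes is expensive for large $m$. For $d\mid m$ we show that the other prototypes can compensate any infinitesimal motion of $\theta_1$ at a cost $Q(V)=O(d)$. Section 4.1 bounds the matrix $A$ in $Q$, Section 4.2 produces the motion, and Section 4.3 derives the depth bound.

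## 4.1 Non-Tightness of Minimizers

The first step needs no divisibility. Like the proof of the Benedetto–Fickus theorem ([Bene 03]), it uses the negative curvature obtained by turning vectors towards small eigenvalues of $S$.

**Proposition 4.1.** *In the situation of Lemma 2.4, suppose that $k\ge400\sqrt d$. Then $\|A\|_F\le10\sqrt d$, and consequently $\|S-kI\|_F\le10\beta\sqrt d$.*

*Proof.* Let $0=a_1\le\dots\le a_d$ be the eigenvalues of $A$, with mean $\bar a$. The second claim follows from the first because $S-kI=\beta(A-\bar aI)$.

Chebyshev's sum inequality gives $\operatorname{trace}(AS)\ge m\bar a$ and $\operatorname{trace}(A^2S)\ge k\|A\|_F^2$. By (2.3), $AT=Z+T\operatorname{diag}(\mu)$ with $\mu=(\mu_1,\dots,\mu_m)$. Therefore

$$\sum_\ell\mu_\ell\ge m(\bar a-1),\qquad\sqrt k\,\|A\|_F\le\sqrt m+\|\mu\|.\tag{4.1}$$

If $\beta\ge1$, then $|\mu_\ell|\le1$ and we are done. So let $\beta<1$. Then (2.5) gives $S\succeq\frac34kI$, and

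$$\|\mathcal RB\|_F^2=\operatorname{trace}(B^2S)-\sum_\ell\langle B,\theta_\ell\theta_\ell^*\rangle^2\ge\frac{3k}4\|B\|_F^2-\sum_\ell\langle B,\theta_\ell\theta_\ell^*\rangle^2.$$

The last sum is a positive semidefinite form in $B$ of trace $m$, so at most $2d$ of its eigenvalues exceed $k/2$. Hence at most $2d$ eigenvalues of $\mathcal R^*\mathcal R$ are below $k/4$.

Let $\Pi$ be the orthogonal projection of $\mathcal T$ onto the range of $\mathcal R$. Let $\Pi_0$ be the spectral projection of $\mathcal R\mathcal R^*$ for the interval $(0,k/4)$. Then $\operatorname{rank}\Pi_0\le2d$ and $\Pi\preceq\Pi_0+\frac4k\mathcal R\mathcal R^*$. If $W\in\mathcal T$ has a single nonzero column and $\|W\|_F=1$, then $\|\mathcal R^*W\|_F^2=1/2$, so

$$\|\Pi W\|_F^2\le\|\Pi_0W\|_F^2+2/k.\tag{4.2}$$

Put $P_\ell=I-\theta_\ell\theta_\ell^*$, $H_\ell=P_\ell(A-\mu_\ell I)P_\ell$ and $M=L+1$. The operator $H$ on $\mathcal T$ that applies $H_\ell$ to column $\ell$ has norm at most $M$. It has an orthonormal eigenbasis whose members each have a single nonzero column. Let $W$ be such a member, with eigenvalue $-\eta<0$. As $W-\Pi W\in\ker\mathcal R^*$,

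$$0\le Q(W-\Pi W)=-\eta+2\eta\|\Pi W\|_F^2+\langle H\Pi W,\Pi W\rangle\le-\eta+3M\|\Pi W\|_F^2.$$

By (4.2), $(\eta-6M/k)_+\le3M\|\Pi_0W\|_F^2$. Summing over all negative eigenvalues of $H$ gives $\sum(\eta-6M/k)_+\le6Md$.

The difference $A-\mu_\ell I-H_\ell=z_\ell\theta_\ell^*+\theta_\ell(P_\ell z_\ell)^*$ has norm at most $2$. By Weyl's inequality, the $i$-th smallest eigenvalue of $H_\ell$ is at most $a_i-\mu_\ell+2$. Thus

$$\sum_{\ell=1}^m\sum_{i=1}^d(\mu_\ell-a_i-\delta)_+\le6Md,\qquad\delta=2+6M/k.\tag{4.3}$$

The terms with $i=1$ show that $\frac1m\sum_\ell\mu_\ell\le\delta+6M/k$. By (4.1), $\bar a\le3+12M/k$. Applying Jensen's inequality to the sum over $i$ in (4.3), we obtain

$$\sum_\ell(\mu_\ell-\delta')_+\le6M,\qquad\delta'=5+18M/k.$$

Since $\mu_\ell\ge-1$, it follows that $\|\mu\|\le\delta'\sqrt m+6M$. Now (4.1) and $k\ge400\sqrt d$ give

$$\|A\|_F\le6\sqrt d+M\Big(\frac{18\sqrt d}k+\frac6{\sqrt k}\Big)\le6\sqrt d+0.345\,(\|A\|_F+1),$$

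and hence $\|A\|_F\le10\sqrt d$. □

## 4.2 Compensating the Motion of One Vector

The next lemma is the only place where divisibility enters. It says that in a nearly tight frame of integer redundancy, if all vectors but one are nearly eigenvectors of a symmetric matrix, then so is the remaining one.

**Lemma 4.2.** *Let $d\mid m$, $T\in(\mathcal S^{d-1})^m$ and $\varepsilon=\|S-kI\|_1$. Let $B$ be symmetric, and let $X\in\mathbb R^{d\times m}$ have columns $(B-\nu_\ell I)\theta_\ell$ for $\ell\ge2$, with arbitrary real $\nu_\ell$ and an arbitrary first column. Then*

$$\|r_B(\theta_1)\|\le26\,d^{1/4}\|X\|_{4/3}+\sqrt\varepsilon\,\|B\|_F.$$

*Proof.* We may assume that $B=\operatorname{diag}(b_1,\dots,b_d)$ with $b_1\le\dots\le b_d$. The matrix $p_{i\ell}=\langle\theta_\ell,e_i\rangle^2$ has column sums $1$ and row sums $S_{ii}$.

*Step 1: Rounding.* Consider the polytope of nonnegative $d\times m$ matrices with column sums $1$ and $i$-th row sum in $[\lfloor S_{ii}\rfloor,\lceil S_{ii}\rceil]$. Its vertices are integral, because incidence matrices of bipartite graphs are totally unimodular ([Hoff 56]). As in dependent rounding ([Gand 06]), we write $(p_{i\ell})$ as a convex combination of vertices. This gives a random map $f:\{1,\dots,m\}\to\{1,\dots,d\}$ with

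$$\mathbb P(f(\ell)=i)=p_{i\ell},\qquad n_i:=|f^{-1}(i)|\in\{\lfloor S_{ii}\rfloor,\lceil S_{ii}\rceil\}.$$

Since $k$ is an integer, $n_i-k$ cannot take both signs. Hence

$$\mathbb E\sum_i|n_i-k|=\sum_i|S_{ii}-k|\le\varepsilon.$$

Call $f$ *balanced* if all $n_i$ equal $k$. An unbalanced map has $\sum_i|n_i-k|\ge2$, so $f$ is unbalanced with probability at most $\varepsilon/2$.

*Step 2: Covering.* For $\ell\ge2$ choose an index $j(\ell)$ such that $b_{j(\ell)}$ is nearest to $\nu_\ell$. Let $I_\ell(f)$ be the closed interval between $b_{f(\ell)}$ and $b_{j(\ell)}$. Its length is at most $2|b_{f(\ell)}-\nu_\ell|$. Let $\Lambda(f)$ be the Lebesgue measure of $\bigcup_{\ell\ge2}I_\ell(f)$.

Let $f'$ be an independent copy of $f$. Suppose that both maps are balanced and that $b_{f(1)}\le t<b_{f'(1)}$. The sets $\{\ell:b_{f(\ell)}\le t\}$ and $\{\ell:b_{f'(\ell)}\le t\}$ have equal size. So some $\ell\ge2$ satisfies $b_{f'(\ell)}\le t<b_{f(\ell)}$, and then $t\in I_\ell(f)\cup I_\ell(f')$. By symmetry, two balanced maps always satisfy

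$$|b_{f(1)}-b_{f'(1)}|\le\Lambda(f)+\Lambda(f').$$

The remaining event has probability at most $\varepsilon$, and on it we use $b_d-b_1\le\sqrt2\|B\|_F$. The variance of $b_{f(1)}$ is $\|r_B(\theta_1)\|^2$. Taking $L^2$ norms therefore gives

$$\sqrt2\,\|r_B(\theta_1)\|\le2(\mathbb E\Lambda^2)^{1/2}+\sqrt{2\varepsilon}\,\|B\|_F.\tag{4.4}$$

*Step 3: Dyadic decomposition.* Choose $n$ with $2^{n-1}<d\le2^n$. For $h=1,\dots,n$, split $\{1,\dots,2^n\}$ into $2^{n-h}$ consecutive blocks $J$ of length $2^h$. Let $X_J$ be the submatrix of $X$ with the rows $i\in J$ and the columns $\ell\ge2$ for which $j(\ell)\in J$.

Assign each $\ell\ge2$ with $f(\ell)\ne j(\ell)$ to the smallest block containing both indices. The intervals assigned to $J$ all contain $b_i$, where $i$ is the last index in the left half of $J$. So their union is covered by at most two of them, and

$$\Lambda(f)\le2\sqrt2\sum_J\Big(\sum_{\ell\ge2:\ f(\ell),\,j(\ell)\in J}(b_{f(\ell)}-\nu_\ell)^2\Big)^{1/2}.$$

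Since $X_{i\ell}^2=(b_i-\nu_\ell)^2p_{i\ell}$, the inner sum has expectation $\|X_J\|_F^2$. Minkowski's inequality gives $(\mathbb E\Lambda^2)^{1/2}\le2\sqrt2\sum_J\|X_J\|_F$.

For fixed $h$, the submatrices $X_J$ have disjoint rows and disjoint columns. Let $W$ have the blocks $X_J/\|X_J\|_F$ at the positions of the nonzero $X_J$, and zeros elsewhere. Then $\|W\|_4^4\le2^{n-h}$, and Hölder's inequality for Schatten norms yields

$$\sum_{|J|=2^h}\|X_J\|_F=\langle X,W\rangle\le2^{(n-h)/4}\|X\|_{4/3}.$$

Finally, $\sum_{h=1}^n2^{(n-h)/4}\le d^{1/4}/(1-2^{-1/4})\le6.5\,d^{1/4}$. Inserting these estimates into (4.4) proves the lemma. □

**Corollary 4.3.** *Let $d\mid m$, $T\in(\mathcal S^{d-1})^m$ and $\varepsilon=\|S-kI\|_1$. For every unit vector $v\perp\theta_1$ there is $V\in\mathcal T$ with*

$$v_1=v,\qquad\|V\|_4\le27\,d^{1/4},\qquad\|\mathcal R^*V\|_F^2\le\varepsilon.$$

*Proof.* Let $V_0=[v,0,\dots,0]$ and $\mathcal T_0=\{V\in\mathcal T:v_1=0\}$. Consider the compact convex set

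$$\mathcal K=\{\mathcal R^*V'+C:\ V'\in\mathcal T_0,\ \|V'\|_4\le26d^{1/4},\ C=C^*,\ \|C\|_F\le\sqrt\varepsilon\}.$$

Fix a symmetric $B$. By the Hahn–Banach theorem, the functional $V'\mapsto\langle B,\mathcal R^*V'\rangle=\langle BT,V'\rangle$ on $(\mathcal T_0,\|\cdot\|_4)$ is represented by a matrix $X$ such that $\|X\|_{4/3}$ equals its norm. As $X-BT\perp\mathcal T_0$, this matrix has the form required in Lemma 4.2. Therefore

$$\max_{C'\in\mathcal K}\langle B,C'\rangle=26d^{1/4}\|X\|_{4/3}+\sqrt\varepsilon\|B\|_F\ge\|r_B(\theta_1)\|\ge\langle B,-\mathcal R^*V_0\rangle.$$

This holds for every $B$, so $-\mathcal R^*V_0\in\mathcal K$. Write $-\mathcal R^*V_0=\mathcal R^*V'+C$ accordingly and take $V=V_0+V'$. □

## 4.3 Interpolation between Two Data Points

Corollary 4.3 concerns tangent vectors only. To obtain a finite distance, we move the first data vector along the segment from $y_{s(1)}$ to $y_j$ and apply the corollary at an intermediate minimizer.

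*Proof of the lower bound in Theorem 2.2 (ii).* If $k<400\sqrt d$, Corollary 3.3 gives $\gamma\ge1/(1600d)$. So let $k\ge400\sqrt d$ and put $K=10^4d$.

Consider first any $Z$ and $T$ as in Lemma 2.4. Proposition 4.1 gives $\|S-kI\|_1\le10\beta d$. For any unit vector $v\perp\theta_1$, the matrix $V$ of Corollary 4.3 has $v_1=v$. Since $\mu_\ell\ge-1$, it satisfies

$$Q(V)\le\|A+I\|_F\|V\|_4^2+\frac2\beta\|S-kI\|_1\le11\cdot27^2d+20d\le K.\tag{4.5}$$

Now let $T$ be a global minimizer of $\mathrm F_\alpha$ and use (2.1). Put $c=\|w\|^2/(4K)$ and suppose that $g<c$. On $[0,1]\times(\mathcal S^{d-1})^m$ define

$$G(t,T')=E_Z(T')-E_Z(T)-t\langle w,\theta_1'\rangle-ct(1-t).$$

By (2.2), $G\ge0$ for $t=0$ and for $t=1$. On the other hand, $G(t,T)=tg-ct(1-t)$ is negative for small $t>0$. So $G$ attains its minimum at a point $(t_0,\hat T)$ with $0<t_0<1$.

Let $\hat Z$ be $Z$ with its first column replaced by $(1-t_0)y_{s(1)}+t_0y_j$. Its columns have norm at most $1$, and $\hat T$ is a global minimizer of $E_{\hat Z}$. Hence (2.7) and (4.5) apply to $\hat Z$ and $\hat T$.

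The condition $\partial_tG=0$ gives $|\langle w,\hat\theta_1\rangle|\le c$. Write $w=\langle w,\hat\theta_1\rangle\hat\theta_1+av$ with a unit vector $v\perp\hat\theta_1$. Take $V$ as in (4.5) and a smooth curve $\hat T(x)$ starting at $\hat T$ with velocity $V$. For every $\xi\in\mathbb R$,

$$0\le G(t_0+\xi x,\hat T(x))-G(t_0,\hat T)=x^2\Big(\frac12Q(V)-a\xi+c\xi^2\Big)+o(x^2).$$

The choice $\xi=a/(2c)$ yields $a^2\le2cK=\|w\|^2/2$. Also $c^2\le\|w\|^2/4$, because $\|w\|\le2$. Thus $\|w\|^2\le c^2+a^2\le\frac34\|w\|^2$, a contradiction.

Hence $g\ge c$, that is, $2g/\|w\|^2\ge1/(2K)=1/(20000d)$. □

# Chapter 5. Data Sets with Minimizers of Small Depth

It remains to prove the upper bounds. We use the following consequence of Horn's theorem on the diagonals of real symmetric matrices ([Horn 54]): a real positive semidefinite matrix with integer trace $n$ and rank at most $n$ is a sum of $n$ matrices $uu^*$ with unit vectors $u$. In particular, FUNTFs exist for all $m\ge d$.

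## 5.1 Two Antipodal Points

**Proposition 5.1.** *We have $\gamma\le\min\{1,3\tau\}$.*

*Proof.* For $Y=\{y,-y\}$ the depth of $\theta$ is $|\langle\theta,y\rangle|$. Let $T$ be a global minimizer and $t=(\frac1m\sum_\ell\langle\theta_\ell,y\rangle^2)^{1/2}$, so that $\gamma\le t\le1$. Comparison with any FUNTF gives

$$m^2(t^2-1/d)^2\le\|S-kI\|_F^2\le4\beta\sum_\ell|\langle\theta_\ell,y\rangle|\le4\beta mt.$$

Either $t^2\le2/d$, or this inequality implies $t^3\le16\beta/m$. In both cases $t\le3/\omega$. □

## 5.2 Splitting a Vector of a Tight Frame

The other examples start from data that support a FUNTF and replace one point by two nearby points. If the rest of the frame resists the motion of this vector, its prototype stays close to their bisector.

**Lemma 5.2.** *Let $Y_0\subset\mathcal S^{d-1}$ be finite, $\psi\in Y_0$, and let $B$ be symmetric with $r_B(\psi)\ne0$. Suppose that $Y_0^m$ contains a FUNTF. Suppose also that every FUNTF $[\phi_1,\dots,\phi_m]\in Y_0^m$ contains $\psi$ exactly once and satisfies $\sum_{\ell:\,\phi_\ell\ne\psi}\|r_B(\phi_\ell)\|^2\le R$. Then*

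$$\gamma\le\frac R{R+\|r_B(\psi)\|^2}+\frac{\beta\|B\|_F^2}{2\|r_B(\psi)\|^2}.$$

*Proof.* Let $v$ be a unit vector parallel to $r_B(\psi)$. For small $\eta>0$, form $Y$ from $Y_0$ by replacing $\psi$ with the two points $y^\pm=\cos\eta\,\psi\pm\sin\eta\,v$. Let $T$ be a global minimizer of $\mathrm F_\alpha(\cdot,Y)$, with $Z$ as in (2.1). The pair $(T,Z)$ minimizes

$$\frac1{4\beta}\|S-kI\|_F^2+\frac12\|T-Z\|_F^2\tag{5.1}$$

over $(\mathcal S^{d-1})^m\times Y^m$, since (5.1) differs from $E_Z(T)$ by a constant. A FUNTF in $Y_0^m$ shows that the minimum is at most $\eta^2/2$.

Let $\Phi\in Y_0^m$ arise from $Z$ by replacing $y^\pm$ with $\psi$. Along some sequence $\eta\to0$ the matrix $\Phi$ is constant. Since $T\to\Phi$ and $S\to kI$, it is a FUNTF and contains $\psi$ exactly once.

After reordering, passing to a subsequence and possibly changing the sign of $v$, we may assume that $z_1=y^+$. Then $(Z-\Phi)/\eta\to V_0=[v,0,\dots,0]$. As $\|T-Z\|_F\le\eta$, we may also assume that $(T-\Phi)/\eta$ converges to a tangent vector $V$ at $\Phi$.

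For any tangent vector $V'$ at $\Phi$, compare $T$ in (5.1) with the matrix obtained by normalizing the columns of $\Phi+\eta V'$. Dividing by $\eta^2$ and passing to the limit shows that $V$ minimizes

$$\frac1\beta\|\mathcal R^*V\|_F^2+\frac12\|V-V_0\|_F^2$$

on the tangent space, where $\mathcal R$ is formed at $\Phi$. Differentiation in the direction $V$ gives

$$c:=\langle v_1,v\rangle=\|V\|_F^2+\frac2\beta\|\mathcal R^*V\|_F^2.\tag{5.2}$$

Comparing $y^+$ with $y^-$ shows that $\operatorname{dep}(\theta_1)\le\langle\theta_1,v\rangle/\sin\eta\to c$. Hence $\gamma\le c$.

Put $R'=R+\frac\beta2\|B\|_F^2$. By the Cauchy–Schwarz inequality, (5.2) and $\|v_1\|\ge c$,

$$c^2\|r_B(\psi)\|^2=\Big(\langle\mathcal R^*V,B\rangle-\sum_{\ell\ge2}\langle v_\ell,r_B(\phi_\ell)\rangle\Big)^2\le(c-c^2)R'.$$

Thus $c\le R'/(R'+\|r_B(\psi)\|^2)$, which implies the claim. □

**Example 5.3 (non-integer redundancy).** Let $k=q+p$ with $q\in\mathbb N$ and $1/d\le p\le1-1/d$. Put $\lambda=q-1+2p$. There is a nondegenerate triangle with sides $1,q,\lambda$. Let $2a$ and $2b$ be the angles that the side $\lambda$ forms with the sides $1$ and $q$. Then

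$$\cos2a+q\cos2b=\lambda,\qquad\sin2a=q\sin2b.$$

For $\psi=\cos a\,e_1+\sin a\,e_2$ and $\phi=\cos b\,e_1-\sin b\,e_2$ we get

$$kI-\psi\psi^*-q\,\phi\phi^*=\operatorname{diag}(0,\lambda,k,\dots,k).$$

This matrix has rank $d-1$ and trace $m-q-1\ge q(d-1)$. It is therefore the frame matrix of $m-q-1$ unit vectors in $e_1^\perp$. Let $Y_0$ consist of these vectors, $\psi$ and $\phi$. Then $Y_0^m$ contains a FUNTF.

If a FUNTF in $Y_0^m$ has $n$ copies of $\psi$ and $n'$ copies of $\phi$, then $ke_1=n\cos a\,\psi+n'\cos b\,\phi$. As $\psi$ and $\phi$ are linearly independent, $(n,n')=(1,q)$.

Take $B=e_1e_1^*$. Then $r_B$ vanishes on $e_1^\perp$, while $\|r_B(\psi)\|=\frac12\sin2a=q\|r_B(\phi)\|$. So Lemma 5.2 applies with $R=\|r_B(\psi)\|^2/q$. The triangle has semiperimeter $k$. Heron's formula and $\lambda\le\min\{k,2(k-1)\}$ give

$$\|r_B(\psi)\|^2=\frac{k(k-1)p(1-p)}{\lambda^2}\ge\frac{p(1-p)}2\ge\frac1{4d}.$$

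Hence $\gamma\le1/(q+1)+2d\beta\le d/m+2d\beta$.

**Example 5.4 (the plane).** Let $d=2$ and $m=2q+1$. Take $\psi=e_1$ and $\phi^\pm=(\cos b,\pm\sin b)^T$ with $\cos2b=-1/(m-1)$. One copy of $\psi$ and $q$ copies each of $\phi^+$ and $\phi^-$ form a FUNTF. The projections onto three distinct lines are linearly independent, so these multiplicities are the only possible ones.

For $B=e_1e_2^*+e_2e_1^*$ we have $\|r_B(\psi)\|=1$ and $\|r_B(\phi^\pm)\|=1/(m-1)$. Lemma 5.2 with $R=1/(m-1)$ gives $\gamma\le1/m+\beta$.

**Example 5.5 (integer redundancy).** Fix $d\ge3$ and let $k\ge2$ be an integer. Put $\psi_i=(e_i+e_{i+1})/\sqrt2$, with indices modulo $d$, and $\Psi=\sum_{i=1}^d\psi_i\psi_i^*$. The matrix $\Psi$ has unit diagonal and norm at most $2$. So

$$\phi_i=\Big(\frac{kI-\Psi}{k-1}\Big)^{1/2}e_i=e_i+O(1/k),\qquad i=1,\dots,d,$$

are unit vectors. One copy of each $\psi_i$ and $k-1$ copies of each $\phi_i$ form a FUNTF.

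The $2d$ matrices $e_ie_i^*$, $\psi_i\psi_i^*$ are linearly independent. For large $k$ the same holds for $\phi_i\phi_i^*$, $\psi_i\psi_i^*$, so the multiplicities are again unique.

Take $B=\operatorname{diag}(1,\dots,d)$ and $\psi=\psi_d$. Then $\|r_B(\psi)\|^2=(d-1)^2/4$, $\|r_B(\psi_i)\|^2=1/4$ for $i<d$, and $\|r_B(\phi_i)\|^2=O(k^{-2})$. Lemma 5.2 applies with $R=(d-1)/4+O(1/k)$ and gives

$$\inf_{\alpha>0}\gamma(d,kd,\alpha)\le\frac1d+O(1/k)\qquad(k\to\infty).$$

Examples 5.3 and 5.4 prove part (iii), and Example 5.5 proves the second statement of part (ii). This completes the proof of Theorem 2.2. □

# Chapter 6. Discussion and Open Questions

In every fixed dimension, the order of the worst-case depth of global minimizers is now known for all $m$ and $\alpha$. For $\alpha\ge4\sqrt d/m^2$ it is known with absolute constants. No attempt was made to optimize the constant $20000$. Two questions are not settled here.

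(Q1) What is the joint dependence on $d$ and $m$ for $\alpha<4\sqrt d/m^2$? For example, if $d\nmid m$, Theorem 2.2 places $\inf_\alpha\gamma$ between $\sqrt d/(4m)$ and $d/m$.

(Q2) Proposition 3.1 and Theorem 3.2 compare a minimizer only with exchanges of single vectors and with plane rotations, whereas Chapter 4 uses global minimality in full. For $d\mid m$, is there an efficient descent method for $\mathrm F_\alpha$ whose terminal configurations have depth at least $c/d$?
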